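# Extended Dual Systems for Hyperbolic Programs Can Require Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramana's extended dual gives semidefinite programming an exact duality theory of polynomial size. Pataki generalized it to conic linear systems

$$Ay \leq_K b \qquad (P)$$

over nice cones, using tangent space constraints. He asked when these can be expressed through $K^*$, and how long the resulting formulations must be. We consider the cone $K$ of a hyperbolic polynomial $p$ in $n$ variables, which is always nice. We

- show that for some $p$ of degree $O(n^2)$, every extended dual system that is affine in $(A,b)$ and uses $K$, $K^*$ and semidefinite cones has size $2^{\Omega(n)}$, even if it is designed for this one cone.
- prove the same bound for all semialgebraic certificates of infeasibility that use real constants, evaluations of $p$, and membership tests in $K$ and $K^*$.
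- give an explicit $p$, whose cone is second order cone representable, for which a certificate that is sound for all hyperbolic polynomials of the same degree needs $2^{\Omega(n)}$ such evaluations and tests.

In the first two results $p$ is a generic member of an explicit family, and has exponentially many coefficients. The bounds are in terms of dimension and degree.

## 1 Introduction

**Duality without a constraint qualification** Let $K$ be a closed convex cone in $Y=\mathbb R^n$, and suppose that (P) is feasible. Its *minimal cone* $F_{\min}$ is the smallest face of $K$ containing all feasible slacks $b-Ay$. Strong duality always holds once $K^*$ is replaced by $F_{\min}^*$ [2]. For semidefinite systems, Ramana's dual [20] describes $F_{\min}^*$ by another semidefinite system, of polynomial size and affine in $(A,b)$. As a consequence, semidefinite feasibility is in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals.

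A cone $K$ is *nice* if $F^*=K^*+F^\perp$ for each of its faces $F$. Pataki [15, 16] obtained a description of $F_{\min}^*$ for every nice cone. It has polynomially many constraints, and the only nonlinear ones require membership in

$$T(K)=\{\,(u,v)\mid u\in K^*,\ v\in\tan(u,K^*)\,\},\qquad \tan(u,K^*)=(K\cap u^\perp)^\perp . \tag{1.1}$$

One may also use a *rescaled version* of $T(K)$. By this we mean a subset which, for each $(u,v)\in T(K)$, contains $(\alpha u,\alpha' v)$ for some $\alpha,\alpha'>0$. The paper [15] closes by asking how long such descriptions must be, and for which nice cones (1.1) can be formulated in terms of $K^*$.

**Hyperbolic programs** The cones of hyperbolic polynomials are a natural class on which to test these questions. They include the polyhedral, second order and semidefinite cones. They are amenable, hence nice [9, 10]. Interior point methods apply to them, and need only the ability to evaluate the polynomial [5, 22]. Ramana's theorem cannot simply be transferred to them, since by the recent preprint [14] some have no semidefinite lift. We show that they have no Ramana-type duality of size polynomial in the dimension and the degree.

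**Main results** An *extended formulation* of a set $S$ is a description

$$S=\{\,a\mid Ba+B'a'\leq_C d\ \text{ for some } a'\,\}.$$

It is *over* a list of cones if $C$ is a direct product of cones from the list. When $S$ depends on $(A,b)$, we let $A$ have $n$ columns, keep $C$ fixed, and require $B,B',d$ to be affine in $(A,b)$. An *exact alternative* is a conic linear system of the same kind that is feasible exactly when (P) is not. The *size* is the number of real coefficients, zeros included, needed to write the system down. These coefficients may depend on $K$ in any way.

**Theorem 1.1. (Extended dual systems)** *Consider the following objects: exact alternatives of (P); extended formulations of $F_{\min}^*$, of $F_{\min}^\perp$, and of $F_{\min}^\triangle=K^*\cap F_{\min}^\perp$; and extended formulations of $T(K)$ or of a rescaled version of it.*

*(1) For every $k\geq1$ there is a hyperbolic polynomial with rational coefficients, in $2k+3$ variables and of degree $16k^2+18k+4$, such that each of these objects over $K$, $K^*$ and semidefinite cones has size at least $\frac13 2^{k/3}$.*

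*(2) For all $\ell\geq j\geq1$ there is a hyperbolic polynomial with rational coefficients, in $\ell+4$ variables and of degree $8j+30$, such that each of these objects over $K^*$ and semidefinite cones has size at least $\frac14\big(\sum_{i\le j}\binom{\ell}{i}\big)^{1/2}$.*

The proof does not use the convexity of the dual system. It applies to *verifiers*, defined in Section 2. A verifier may store real constants, guess real vectors, evaluate $p$, and test membership in $K$ and $K^*$. Its size counts only the constants and the queries. All other semialgebraic computation is free.

Our hard systems are simple. We write the points of $Y$ as $(t,z,y)$, and for a unit vector $\zeta$ consider

$$(1,\zeta,y)\in K \qquad (P_\zeta)$$

in the unknown $y$.

**Theorem 1.2. (Arbitrary certificates)** *For every $k\geq 1$ there is a real hyperbolic polynomial in $2k+3$ variables, of degree $16k^2+18k+4$, such that every verifier for the set of unit vectors $\zeta$ with $(P_\zeta)$ infeasible has size at least $\frac13 2^{k/3}$.*

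In contrast, one membership test certifies feasibility. The exponent in Theorem 1.2 is optimal up to a logarithmic factor, since a verifier may store all $2^{O(k\log k)}$ coefficients of $p$.

If the certificate must be sound for all hyperbolic polynomials of the given degree, the hard example is explicit.

**Theorem 1.3. (An explicit example)** *For every $k\ge1$, the hyperbolic polynomial $p$ of Example 3.4 has the following property. Let $\zeta$ be a unit vector, let $\mathcal X\subseteq Y$ have fewer than $2^k$ points, and let $\mathcal U\subseteq Y$ be finite. Then $(P_\zeta)$ is infeasible over $K$, but there is a hyperbolic polynomial $\tilde p$ of the same degree and direction, with cone $\tilde K$, such that*

*(1) $\tilde p=p$ on $\mathcal X$, and $\tilde K\cap\mathcal X=K\cap\mathcal X$.*

*(2) $\tilde K^*\cap\mathcal U=K^*\cap\mathcal U$.*

*(3) $(P_\zeta)$ is feasible over $\tilde K$.*

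These theorems do not exclude a dual of size polynomial in the number of coefficients of $p$. Nor do they cover certificates that inspect a small arithmetic circuit for $p$.

**Related Literature** Ramana, Tunçel and Wolkowicz [21] connected Ramana's dual with facial reduction. Pólik and Terlaky [18] gave exact duals for symmetric cones, and Hu [6] recently gave one for second order cone programs that uses only second order cones. Liu and Pataki [8] and Naldi and Sinn [12] give infeasibility certificates of polynomial length, for general and for nice cones, respectively. These certificates refer to the faces of $K$. Our results concern the cost of checking them, or any other certificate, with access only to $p$, $K$ and $K^*$.

The closest lower bound known to us is by Raghavendra, Ryder, Srivastava and Weitz [19]. By perturbing and counting, they found hyperbolicity cones that have no small spectrahedral representation. We also count parameters, but our formulations may use $K$ and $K^*$, which carry all the parameters. The main task is to show that this access does not help.

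Several ingredients are classical. Nuij [13] showed that strict hyperbolicity is an open condition. The squaring chain in (3.2) comes from Khachiyan's example; see [17]. Lemma 4.1 adapts the catalecticant rank bound [7], and Lemma 5.1 uses the calculation behind the biduality theorem for projective varieties [4].

Section 2 collects background. Section 3 constructs the cones. In Section 4 we change the feasibility of $(P_\zeta)$ without changing the answers to a given list of queries. In Section 5 we do so while also keeping a verifier's constants fixed. Section 6 returns to the minimal cone.

## 2 Preliminaries

**Hyperbolic polynomials** A real form $p$ is *hyperbolic in direction* $e$ if $p(e)\neq0$ and $\lambda\mapsto p(x+\lambda e)$ has only real roots for every real $x$. Equivalently, $p(x+\sqrt{-1}\,e)\neq0$ for every real $x$. Its *cone* is the closure of the component of $\{p\neq0\}$ that contains $e$. By Gårding [3], the cone is convex, and $p$ is hyperbolic in every direction in its interior.

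**Multipliers** Let $\Lambda$ be a closed convex cone and $X$ a convex set. Let $\Psi$ be a map on $X$ that is concave in the order defined by $\Lambda$, with $\Psi(x)\in\operatorname{int}\Lambda$ for some $x\in X$. Suppose that $\langle u,x\rangle\geq0$ whenever $x\in X$ and $\Psi(x)\in\Lambda$. Then there is $\xi\in\Lambda^*$ with $\langle u,x\rangle\geq\langle\xi,\Psi(x)\rangle$ for all $x\in X$; see [11, Section 8.3].

**Semialgebraic sets** We use the following facts from [1].

- Sets defined by first order formulas over the real field are semialgebraic.
- A semialgebraic map from a set of dimension $N$ to $\mathbb R^c$ has a fiber of dimension at least $N-c$.
- A nonempty semialgebraic set contains a smooth semialgebraic manifold of the same dimension.
- A semialgebraic family of nonempty sets, indexed by such a manifold, has a semialgebraic selection, which is smooth on a nonempty open subset.

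**Verifiers** Let $p$ be hyperbolic with cone $K\subseteq Y$. The *answer* to a query $x\in Y$ is the triple

$$\operatorname{ans}(x)=\big(p(x),\ [x\in K],\ [x\in K^*]\big),$$

where the brackets are $0/1$ truth values. A *verifier of size $s$* for a set $Z$ consists of a vector $\kappa\in\mathbb R^s$ and a semialgebraic set $\Gamma$ defined over $\mathbb Q$, such that

$$\zeta\in Z\iff \big(\zeta,\kappa,x^1,\operatorname{ans}(x^1),\dots,x^s,\operatorname{ans}(x^s)\big)\in\Gamma\ \text{ for some } x^1,\dots,x^s\in Y .$$

It is a *dual verifier* if $\Gamma$ uses only the last entry of each answer.

This definition covers nondeterministic real number machines of any bounded running time that have $s$ constants and make $s$ adaptive queries. By interpolation, the gradient and Hessian of the barrier $-\log p$ at a point cost $O(n^2\deg p)$ queries.

**Key assumptions and notation** From now on we fix integers $k\geq1$ and $\ell\geq j\geq1$, and set

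$$\boxed{m=3k+j,\qquad D=2m+1,\qquad \eta=\frac1{16k}}$$

The points of $Y$ are $x=(t,z,y)\in\mathbb R\times\mathbb R^{\ell+2}\times\mathbb R^k$, with the convention $y_0=t$. We let $e=(1,0,\mathbf 1)$, where $\mathbf 1$ is the all ones vector.

## 3 A Family of Hyperbolicity Cones

**The outer cone** We begin in an auxiliary space with points $(t,z,w)\in\mathbb R\times\mathbb R^{\ell+2}\times\mathbb R^{2k}$. Put

$$\tau=t-2\sum_{i=1}^{2k}w_i,\qquad \rho=\|(z,w)\|,\qquad R=\prod_{i=1}^{D}\big(\tau^2-\rho^2/i\big).$$

Let $H$ be the space of polynomials in $(z,w)$ of degree at most $m$. For a subspace $I\subseteq H$ write

$$E(I)=\operatorname{Sym}^2I\oplus\operatorname{Sym}^2I .$$

By multiplying out, a parameter $\theta\in E(H)$ gives two polynomials $g_\theta,q_\theta$ of degree at most $2m$. Define

$$f_\theta(z,w)=g_\theta(z,w)^2+\|w\|^2q_\theta(z,w),\qquad R_\theta=R+t^{2D}f_\theta(z/t,w/t).$$

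As $\deg f_\theta<2D$, the form $R_\theta-R$ is divisible by $t$.

**Lemma 3.1.** *There is an open ball $U$ around $0$ in $E(H)$ such that for $\theta\in U$ the form $R_\theta$ is hyperbolic in direction $(1,0,0)$, and its cone $\Lambda_\theta$ satisfies the following.*

*(1) $\Lambda_\theta=\{\tau\geq0.9\rho,\ R_\theta\geq0\}$. Its interior is given by the strict inequalities, and $\nabla R_\theta\ne0$ at its nonzero boundary points.*

*(2) Every proper nonzero face of $\Lambda_\theta$ is a ray.*

*(3) Every point with $\tau>1.1\rho$ is in $\operatorname{int}\Lambda_\theta$. In particular, so is $(0,0,-w)$ for $w\geq0$, $w\neq0$.*

**Proof** Use $(\tau,z,w)$ as coordinates. When $\rho=1$, the polynomial $R$ has the simple roots $\tau=\pm i^{-1/2}$. By compactness of the sphere and the implicit function theorem, for small $\theta$ the polynomial $R_\theta$ has a positive leading coefficient in $\tau$ and $2D$ simple real roots. As $\theta\to0$ these roots converge to those of $R$ uniformly on the sphere, along with their first two derivatives in $(z,w)$.

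So $\Lambda_\theta=\{\tau\geq\lambda_\theta(z,w)\}$, where $\lambda_\theta$ is the largest root. For small $\theta$ and $\rho>0$, this root lies in $(0.9\rho,1.1\rho)$, and the others are below $0.9\rho$. This gives (1) and (3). The Hessian of $\lambda_\theta$ at $(z,w)\neq 0$, like that of $\rho$, is positive definite on $(z,w)^\perp$. This gives (2). ■

**The polynomials** Define a map that is homogeneous of degree one by

$$\Psi(x)=(t,z,w(x)),\qquad w_i(x)=\eta\,\frac{y_{i-1}^2}{y_i},\qquad w_{k+i}(x)=\eta\,\frac{t^2}{y_i}\qquad(i=1,\dots,k). \tag{3.2}$$

Each $w_i(x)$ is convex on $\{y>0\}$. By Lemma 3.1(3), $\Psi$ is therefore concave there in the order of $\Lambda_\theta$. At $\Psi(e)$ we have $\tau=3/4$ and $\rho\le 1/8$, so $\Psi(e)\in\operatorname{int}\Lambda_\theta$.

The map $y_1\cdots y_k\Psi(x)$ is polynomial, and we set

$$p_\theta(x)=\big(t^2-\|z\|^2\big)\,R_\theta\big(y_1\cdots y_k\,\Psi(x)\big). \tag{3.3}$$

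This is a form in $k+\ell+3$ variables, of degree $2+2D(k+1)$.

**Theorem 3.2.** *Let $\theta\in U$. Then*

*(1) $p_\theta$ is hyperbolic in direction $e$.*

*(2) Its cone is*

$$K_\theta=\{\,x\mid t>0,\ y>0,\ \|z\|\leq t,\ \Psi(x)\in\Lambda_\theta\,\}\ \cup\ \{\,(0,\dots,0,y_k)\mid y_k\geq0\,\}. \tag{3.4}$$

**Proof of (1)** If $\alpha,\beta\in\mathbb C$ both have imaginary part $1$, then

$$\operatorname{Im}\frac{\alpha^2}{\beta}=\operatorname{Im}\Big(\frac{(\alpha-\beta)^2}{\beta}+2\alpha-\beta\Big)\leq1 .$$

Hence for real $x$ we have $\operatorname{Im}\Psi(x+\sqrt{-1}\,e)=\Psi(e)+(0,0,-w)$ with some $w\geq0$. This vector is in $\operatorname{int}\Lambda_\theta$, so $R_\theta(\Psi(x+\sqrt{-1}\,e))\neq0$. The factors $y_i$ and $t^2-\|z\|^2$ are also nonzero at $x+\sqrt{-1}\,e$.

**Proof of (2)** The set $O=\{\,y>0,\ \|z\|<t,\ \Psi(x)\in\operatorname{int}\Lambda_\theta\,\}$ is open and convex, it contains $e$, and $p_\theta>0$ on it. On $O$ we have $\tau>0$, so $w_i(x)\leq t/2$. Thus on $\operatorname{cl}O$

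$$2\eta t^2\leq ty_i,\qquad 2\eta y_{i-1}^2\leq ty_i\qquad (i=1,\dots,k).$$

So a point of $\operatorname{cl}O$ with $t>0$ has $y>0$, and lies in the first set in (3.4). A point of $\operatorname{cl}O$ with $t=0$ lies in the second set.

Conversely, the open segment between $e$ and a point of the first set is in $O$. The second set consists of recession directions of $O$. So (3.4) describes $\operatorname{cl}O$.

Finally, at a boundary point of $O$ either $\|z\|=t$, or $\Psi(x)$ is on the boundary of $\Lambda_\theta$. In both cases $p_\theta(x)=0$. Therefore $O$ is a component of $\{p_\theta\neq0\}$. ■

**The infeasible systems** Let $Z_\theta$ be the set of unit vectors $\zeta$ for which $(P_\zeta)$ is infeasible over $K_\theta$. On $K_\theta\cap\{t=1\}$ the vector $w(x)$ is never zero. However,

$$w(1,z,y(M))\to0\ \text{ as } M\to\infty,\qquad\text{where } y_i(M)=M^{2^i-1}. \tag{3.5}$$

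**Lemma 3.3.** *Let $\theta\in U$. Then*

*(1) If $\|z\|<1$, then $(1,z,y(M))\in K_\theta$ for all large $M$.*

*(2) $Z_\theta=\{\,\zeta\mid \|\zeta\|=1,\ g_\theta(\zeta,0)=0\,\}$.*

**Proof** Let $\|z\|\leq1$. If $x=(1,z,y)\in K_\theta$, then $(1,z,0)=\Psi(x)+(0,0,-w(x))$ is in $\operatorname{int}\Lambda_\theta$. Conversely, if $(1,z,0)\in\operatorname{int}\Lambda_\theta$, then $(1,z,y(M))\in K_\theta$ for large $M$, by (3.5).

By Lemma 3.1(1), the point $(1,z,0)$ is interior exactly when $R(1,z,0)+g_\theta(z,0)^2>0$. The first term is positive for $\|z\|<1$, and zero for $\|z\|=1$. ■

Thus the slice $K_\theta\cap\{t=1\}$ projects onto the closed unit ball with the algebraic set $Z_\theta$ removed. The closure of this projection does not depend on $\theta$.

**Example 3.4.** Let $p=p_0$, with $j=\ell=k$. This polynomial has $2k+3$ variables and degree $16k^2+18k+4$, and (3.3) evaluates it in polynomial time. A point $x$ is in its cone iff $y\geq0$ and some $w\geq0$ satisfies

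$$\|z\|\leq t,\qquad \|(z,w)\|\leq t-2\textstyle\sum_i w_i,\qquad w_iy_i\geq\eta y_{i-1}^2,\qquad w_{k+i}y_i\geq\eta t^2\quad(i=1,\dots,k).$$

These are $2k+2$ second order cone constraints. By Lemma 3.3, every $(P_\zeta)$ is infeasible.

## 4 Perturbations that Preserve the Answers

**Queries to $p$ and $K$** For $x$ with $ty_1\cdots y_k\neq0$, define $\omega(x)$ by $\Psi(x/t)=(1,\omega(x))$. We call such points $\omega(x)$ *accessible*.

By (3.3), (3.4) and Lemma 3.1(1), both $p_\theta(x)$ and $[x\in K_\theta]$ depend on $\theta$ only through the number $f_\theta(\omega(x))$. If $ty_1\cdots y_k=0$, they do not depend on $\theta$ at all. For membership this is seen from (3.4), and for $p_\theta(x)$ it holds because $t$ divides $R_\theta-R$.

The point $(\zeta,0)$ is a limit of accessible points. Still, exponentially many are needed to interpolate there.

**Lemma 4.1.** *Let $\Omega$ be a set of fewer than $2^k$ accessible points. Then there is a polynomial $h_0(w)$ of degree at most $3k$ that vanishes on $\Omega$ and has $h_0(0)=1$.*

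**Proof** If not, then by linear algebra there are numbers $c_\omega$ with

$$h(0)=\sum_{\omega\in\Omega}c_\omega h(\omega)\quad\text{for all polynomials } h(w)\text{ of degree at most }3k. \tag{4.6}$$

Write $a_i=w_{k+i}/\eta$, $b_i=w_i/\eta$ and $a_0=1$. At an accessible point, $a_i\neq0$ and $b_i=a_i/a_{i-1}^2$. Hence

$$b_1\cdots b_i=\frac{a_i}{a_1\cdots a_{i-1}} .$$

For $S\subseteq\{1,\dots,k\}$ let $a^S=\prod_{i\in S}a_i$. Order these sets linearly by declaring $S>S'$ when the largest element $i$ of their symmetric difference is in $S$. In that case, at every accessible point,

$$a^S/a^{S'}=b_1\cdots b_i\prod_{r<i}a_r^{\,n_r}\qquad\text{with fixed } n_r\in\{0,1,2\}.$$

The right hand side is a nonconstant monomial of degree at most $3k$. By (4.6), the matrix with entries

$$\sum_{\omega\in\Omega}c_\omega\,a^S(\omega)/a^{S'}(\omega)$$

is zero for $S>S'$, and has ones on its diagonal. So it has rank $2^k$. But it is a sum of $|\Omega|<2^k$ matrices of rank at most one, a contradiction. ■

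**Queries to $K^*$** These need a different argument, since they can detect what happens at limits of accessible points. We use the fact that a valid inequality remains valid when the cone shrinks.

**Lemma 4.2.** *Let $\theta\in U$ and $u\in K_\theta^*$. There is a point $\omega_u=(\bar z,\bar w)$ with $\bar w\neq0$ and the following property. Let $\theta(\varepsilon)$ be a smooth curve in $U$ with $\theta(0)=\theta$, and suppose that one of these conditions holds:*

*(i) $\frac{d}{d\varepsilon}f_{\theta(\varepsilon)}(\omega_u)<0$ at $\varepsilon=0$.*

*(ii) For all $\varepsilon$, the polynomial $f_{\theta(\varepsilon)}-f_\theta$ and its gradient vanish at $\omega_u$.*

*Then $u\in K_{\theta(\varepsilon)}^*$ for all small $\varepsilon>0$.*

**Proof** Let $X=\{\,t=1,\ \|z\|\leq1,\ y>0\,\}$. It suffices to show that $u$ is nonnegative on $X\cap K_{\theta(\varepsilon)}$. We first find $\delta>0$ such that

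$$x\in X,\ \|w(x)\|<\delta\quad\Rightarrow\quad\langle u,x\rangle\geq0. \tag{4.7}$$

If $\langle u,x\rangle$ does not involve $y$, then by Lemma 3.3(1) it is nonnegative on all of $X$. Otherwise, let $y_r$ be the last variable that occurs, and let $c\ne0$ be its coefficient. As $w(x)\to0$ with $x\in X$, we have for all $i$

$$y_i=\eta/w_{k+i}(x)\to\infty,\qquad y_i/y_{i-1}=\eta y_{i-1}/w_i(x)\to\infty .$$

So $\langle u,x\rangle/y_r\to c$. The points $(1,0,y(M))\in K_\theta$ show that $c>0$, and (4.7) follows.

Next, choose a multiplier $\xi\in\Lambda_\theta^*$ with $\langle u,x\rangle\geq\langle\xi,\Psi(x)\rangle$ on $X$. Consider the compact set

$$B=\{\,(1,z,w)\mid\|z\|\leq1,\ 0\leq w\leq \tfrac12\mathbf 1,\ \|w\|\geq\delta\,\}.$$

If $x\in X\cap K_{\theta(\varepsilon)}$ is not covered by (4.7), then $\Psi(x)\in B\cap\Lambda_{\theta(\varepsilon)}$. So it is enough to prove that $\xi$ is nonnegative on $B\cap\Lambda_{\theta(\varepsilon)}$.

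By Lemma 3.1(1), a limit of points of $\Lambda_{\theta(\varepsilon)}$, as $\varepsilon\to0$, lies in $\Lambda_\theta$. Hence for any compact $B'\subseteq B$,

$$\xi>0\text{ on }B'\cap\Lambda_\theta\quad\Rightarrow\quad \xi>0\text{ on }B'\cap\Lambda_{\theta(\varepsilon)}\text{ for small }\varepsilon. \tag{4.8}$$

If $\xi=0$, or $\xi>0$ on $B\cap\Lambda_\theta$, we are done, with an arbitrary choice of $\omega_u$.

Otherwise, by Lemma 3.1(2), $\xi$ vanishes at exactly one point of $B\cap\Lambda_\theta$. Call it $(1,\omega_u)$. Then $\xi$ is a positive multiple of $\nabla R_\theta(1,\omega_u)$.

In case (i) there is an open neighborhood of $\omega_u$ on which $f_{\theta(\varepsilon)}\leq f_\theta$ for all small $\varepsilon>0$. Over this neighborhood $\Lambda_{\theta(\varepsilon)}$ is contained in $\Lambda_\theta$. To the rest of $B$ we apply (4.8).

In case (ii) the point $(1,\omega_u)$ is a smooth boundary point of $\Lambda_{\theta(\varepsilon)}$, with the same inner normal $\xi$. As $\Lambda_{\theta(\varepsilon)}$ is convex, $\xi\in\Lambda_{\theta(\varepsilon)}^*$. ■

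We now treat all queries at once. For finite sets $\mathcal X,\mathcal U\subseteq Y$ and $\theta\in U$, put

$$\Omega(\mathcal X)=\{\,\omega(x)\mid x\in\mathcal X,\ ty_1\cdots y_k\neq0\,\},\qquad \Omega_\theta^*(\mathcal U)=\{\,\omega_u\mid u\in\mathcal U\cap K_\theta^*\,\}.$$

The subspace $J$ in the next theorem leaves room for a correction, which we need in Section 5.

**Theorem 4.3.** *Let $\theta\in U$ and $\zeta\in Z_\theta$. Suppose that $h\in H$ vanishes on $\Omega(\mathcal X)$, and $h(\zeta,0)\neq0$. Let $J\subseteq H$ be a subspace whose elements vanish on*

$$\Omega(\mathcal X)\cup\Omega^*_\theta(\mathcal U)\cup\{(\zeta,0)\}. \tag{4.9}$$

*Then there is $\beta>0$ such that for every smooth curve in $U$ with*

$$\theta(0)=\theta,\qquad \theta(\varepsilon)\in\theta+\varepsilon\,(h\otimes h,\,-\beta\,h\otimes h)+E(J), \tag{4.10}$$

*the following hold for all small $\varepsilon>0$.*

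*(1) $p_{\theta(\varepsilon)}=p_\theta$ on $\mathcal X$, and $K_{\theta(\varepsilon)}\cap\mathcal X=K_\theta\cap\mathcal X$.*

*(2) $K^*_{\theta(\varepsilon)}\cap\mathcal U=K^*_\theta\cap\mathcal U$.*

*(3) $\zeta\notin Z_{\theta(\varepsilon)}$.*

**Proof** Choose $\beta$ so that $2g_\theta<\beta\|w\|^2$ on the finite set $\Omega^*_\theta(\mathcal U)$. This is possible, since $w\neq0$ there.

A product of two elements of $J$ vanishes, along with its gradient, on (4.9). So at these points $g_{\theta(\varepsilon)}$ has the same value and gradient as $g_\theta+\varepsilon h^2$. Likewise, $f_{\theta(\varepsilon)}$ has the same value and gradient as

$$f_\theta+\varepsilon h^2\big(2g_\theta-\beta\|w\|^2\big)+\varepsilon^2h^4 .$$

As $h=0$ on $\Omega(\mathcal X)$, we obtain (1). As $g_{\theta(\varepsilon)}(\zeta,0)=\varepsilon h(\zeta,0)^2\neq0$, Lemma 3.3 gives (3).

For (2), first let $u\in\mathcal U\cap K_\theta^*$. Condition (i) of Lemma 4.2 holds if $h(\omega_u)\neq0$, and condition (ii) holds if $h(\omega_u)=0$. Next let $u\in\mathcal U\setminus K_\theta^*$. Then $\langle u,x\rangle<0$ for some $x\in\operatorname{int}K_\theta$, and this $x$ lies in $K_{\theta(\varepsilon)}$ for small $\varepsilon$. ■

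**Proof of Theorem 1.3** Apply Theorem 4.3 with $\theta=0$, $J=\{0\}$, and the polynomial that Lemma 4.1 gives for $\Omega(\mathcal X)$. Take $\tilde p=p_{\theta(\varepsilon)}$. ■

## 5 Verifiers with Real Constants

A verifier designed for $p_\theta$ may store information about $\theta$ in its constants, and need not be correct for $p_{\theta(\varepsilon)}$. We must therefore move within a set of parameters that share a single verifier. Such a set has small codimension, but is otherwise arbitrary.

The next lemma finds enough room in it. The argument resembles facial reduction: each obstruction allows us to pass to a smaller subspace, and the codimension drops at every step.

**Lemma 5.1.** *Let $I_0\subseteq H$ be a subspace, and $\nu\geq1$ an integer. Let $\Phi$ be a nonempty semialgebraic set of codimension at most $c$ in a translate of $E(I_0)$. Then there are a subspace $I\subseteq I_0$ of codimension at most $4\nu c$, a point $\theta$, and a smooth manifold $\mathcal M$ with $\theta\in\mathcal M\subseteq\Phi\cap(\theta+E(I))$, such that*

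$$T_\theta\mathcal M+E(J)=E(I)\quad\text{for every subspace } J\subseteq I\text{ of codimension at most }\nu. \tag{5.11}$$

**Proof** We use induction on $c$. Take a smooth semialgebraic manifold $\mathcal M\subseteq\Phi$ of the same dimension as $\Phi$. If some point of $\mathcal M$ satisfies (5.11) with $I=I_0$, we are done. This is always so when $c=0$.

Otherwise, for every $\theta\in\mathcal M$ there is a linear functional $\xi(\theta)$ on $E(I_0)$, of norm one, that vanishes on $T_\theta\mathcal M+E(J)$ for some $J$ of codimension at most $\nu$. View $\xi(\theta)$ as a pair of symmetric bilinear forms on $I_0$. Both vanish on $J\times J$, so both have rank at most $2\nu$. Their common kernel therefore has codimension at most $4\nu$ in $I_0$.

Choose $\xi$ semialgebraically. After shrinking $\mathcal M$, we may assume that $\xi$ is smooth, that the common kernel has constant dimension, and that $d\xi$ has constant rank $r$. By the constant rank theorem, we may also assume that $\xi$ is a submersion into an $r$-dimensional submanifold $\Xi$ of the unit sphere.

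Fix a value $\bar\xi$ of $\xi$, and let $I_1$ be its common kernel. Put

$$\mathcal M'=\xi^{-1}(\bar\xi),\qquad V=\mathbb R\bar\xi+T_{\bar\xi}\Xi .$$

Then $\dim\mathcal M'=\dim\mathcal M-r$ and $\dim V=r+1$. We need two facts.

- *Every functional in $V$ is locally constant on $\mathcal M'$.* In local coordinates on $\mathcal M$ we have $\langle\xi,\partial_a\theta\rangle=0$. Hence $\langle\partial_b\xi,\partial_a\theta\rangle=-\langle\xi,\partial_a\partial_b\theta\rangle$, which is symmetric in $a$ and $b$. So
$$\langle d\xi(\sigma'),\sigma\rangle=\langle d\xi(\sigma),\sigma'\rangle\qquad\text{for all }\sigma,\sigma'\in T_\theta\mathcal M .$$
Let $\theta\in\mathcal M'$ and $\sigma\in T_\theta\mathcal M'$. Then $d\xi(\sigma)=0$, so $\sigma$ is annihilated by the image of $d\xi$, which is $T_{\bar\xi}\Xi$. It is also annihilated by $\bar\xi$.

- *Every functional in $V$ vanishes on $E(I_1)$.* This is clear for $\bar\xi$. Take a curve $\theta(\varepsilon)$ in $\mathcal M$ with $\theta(0)\in\mathcal M'$, and let $\psi_\varepsilon$ be either form of $\xi(\theta(\varepsilon))$. Since the common kernels have constant dimension, any $h\in I_1$ extends to a smooth curve $h_\varepsilon$ in them. Differentiating $\psi_\varepsilon(h_\varepsilon,h_\varepsilon)=0$ gives $\dot\psi_0(h,h)=-2\psi_0(\dot h_0,h)=0$.

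By the first fact, a connected component of $\mathcal M'$ lies in a translate of $V^\perp\subseteq E(I_0)$. Its codimension there is at most $(c+r)-(r+1)=c-1$.

By the second fact, $E(I_1)\subseteq V^\perp$. Project this component along $E(I_1)$. Some nonempty fiber has codimension at most $c-1$ in a translate of $E(I_1)$. We finish by applying the induction hypothesis to this fiber and $I_1$. ■

**Many infeasible right hand sides** Take a parameter in $U$ for which $g_\theta$ is a small positive multiple of $z_1$. Let $U'\subseteq U$ be an open ball around it, so small that for all $\theta\in U'$ and all unit vectors $\zeta$,

$$g_\theta(\zeta,0)>0\ \text{ if }\zeta_1\geq\tfrac12,\qquad g_\theta(\zeta,0)<0\ \text{ if }\zeta_1\leq-\tfrac12 .$$

Let $\mathcal G$ be the set of vectors in $\{0,\frac1{2\ell}\}^\ell$ with at most $j$ nonzero entries, and let

$$N=|\mathcal G|=\sum_{i\leq j}\binom{\ell}{i}.$$

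Let $\theta\in U'$ and $\gamma\in\mathcal G$. The unit vectors with $(\zeta_3,\dots,\zeta_{\ell+2})=\gamma$ form a circle of radius greater than $1/2$. By the intermediate value theorem, this circle contains a point $\zeta^\gamma\in Z_\theta$.

The multilinear monomials of degree at most $j$ have a nonsingular triangular evaluation matrix on $\mathcal G$. So there are polynomials $\chi_\gamma(z)$ of degree at most $j$ with

$$\chi_\gamma(\zeta^\gamma)=1,\qquad \chi_\gamma(\zeta^{\gamma'})=0\ \text{ for }\gamma'\neq\gamma. \tag{5.12}$$

**Theorem 5.2.** *Let $s\geq1$, and let $\Gamma$ be a semialgebraic set as in the definition of a verifier of size $s$. Assume that $13s^2\leq N$, and that either $13s^3<2^k$ or $\Gamma$ uses only the answers about $K^*$. Then*

$$\{\,\theta\in U'\mid(\Gamma,\kappa)\text{ with queries to }p_\theta, K_\theta, K_\theta^*\text{ is a verifier for }Z_\theta,\text{ for some }\kappa\,\}$$

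*is a semialgebraic set of dimension less than $\dim E(H)$.*

**Proof** The pairs $(\theta,\kappa)\in U'\times\mathbb R^s$ for which $(\Gamma,\kappa)$ is a verifier are described by a first order formula. So they form a semialgebraic set. Suppose that its projection to $U'$ has full dimension. Then for some fixed $\kappa$, the set $\Phi$ of parameters for which $(\Gamma,\kappa)$ is a verifier is nonempty and has codimension at most $s$ in $E(H)$.

Apply Lemma 5.1 with $I_0=H$, $c=s$ and $\nu=2s+1$. We obtain $I$, $\theta$ and $\mathcal M$. The codimension of $I$ in $H$ is less than

$$N_0=4s(2s+1)+1\leq13s^2\le N .$$

Pick $N_0$ elements $\gamma$ of $\mathcal G$. For each of them, let $\mathcal U_\gamma$ be the set of queries in an accepted certificate for $\zeta^\gamma\in Z_\theta$. Put $\mathcal X_\gamma=\emptyset$ if $\Gamma$ uses only the answers about $K^*$, and $\mathcal X_\gamma=\mathcal U_\gamma$ otherwise.

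The union of the sets $\Omega(\mathcal X_\gamma)$ is either empty or has at most $N_0s\leq13s^3<2^k$ points. Let $h_0$ be the polynomial that Lemma 4.1 gives for this union.

The $N_0$ polynomials $h_0\chi_\gamma$ have degree at most $3k+j=m$, so they lie in $H$. As $N_0$ exceeds the codimension of $I$, some nontrivial linear combination $h$ of them lies in $I$. Fix a $\gamma$ whose coefficient is nonzero, and write $\zeta,\mathcal X,\mathcal U$ for $\zeta^\gamma,\mathcal X_\gamma,\mathcal U_\gamma$. Then $h$ vanishes on $\Omega(\mathcal X)$, and $h(\zeta,0)\neq0$ by (5.12).

Let $J$ consist of the elements of $I$ that vanish on the set (4.9). That set has at most $2s+1=\nu$ points. By (5.11), the projection

$$\mathcal M\to(\theta+E(I))/E(J)$$

is a submersion at $\theta$. Let $\beta$ be as in Theorem 4.3. Since $(h\otimes h,-\beta\,h\otimes h)\in E(I)$, there is a smooth curve $\theta(\varepsilon)$ in $\mathcal M$ that satisfies (4.10).

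By Theorem 4.3, for small $\varepsilon>0$ all answers used by the certificate for $\zeta$ are unchanged. So $(\Gamma,\kappa)$ still accepts $\zeta$, although $\zeta\notin Z_{\theta(\varepsilon)}$. This contradicts $\theta(\varepsilon)\in\Phi$. ■

**Proof of Theorem 1.2** Let $j=\ell=k$. Then $N=2^k$, and $p_\theta$ has the stated dimension and degree. There are countably many semialgebraic sets over $\mathbb Q$. By Theorem 5.2, for almost every $\theta\in U'$ there is no verifier for $Z_\theta$ with $13s^3<2^k$. Finally, $(2^k/13)^{1/3}>\frac13 2^{k/3}$. ■

## 6 Consequences for the Minimal Cone and Its Relatives

Let $K=K_\theta$, and let $\zeta$ be a unit vector. The homogeneous system

$$(t,t\zeta,y)\in K \qquad (HOM_\zeta)$$

in the unknowns $(t,y)$ is always feasible. Like $(P_\zeta)$, it is an instance of (P) with data affine in $\zeta$. Put

$$u_\zeta=(1,-\zeta,0)\in K^*,\qquad v=(1,0,0).$$

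Since $\|z\|\leq t$ on $K$, the set of feasible slacks of $(HOM_\zeta)$ is exactly the face $K\cap u_\zeta^\perp$. So this face is $F_{\min}$. In particular, *one* facial reduction step finds the minimal cone, and its reducing certificate is known in advance.

The system $(P_\zeta)$ is infeasible iff $t$ vanishes on $F_{\min}$. As $v\in K^*$, we obtain

$$\zeta\in Z_\theta\iff v\in F_{\min}^\perp\iff v\in F_{\min}^\triangle\iff -v\in F_{\min}^*\iff(u_\zeta,v)\in T(K). \tag{6.13}$$

For a rescaled version of $T(K)$, the last condition reads: it contains $(\alpha u_\zeta,\alpha'v)$ for some $\alpha,\alpha'>0$.

**Proof of Theorem 1.1** Take one of the listed objects, of size $s$. By (6.13), or directly in the case of an exact alternative, it gives a verifier of size $s$ for $Z_\theta$:

- The constants are the coefficients of the system.
- Each factor $K$ or $K^*$ costs one query, and there are at most $s$ factors.
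- The linear relations, the semidefinite constraints, the condition $\|\zeta\|=1$ and the quantifiers over auxiliary variables go into $\Gamma$.

If $K$ does not occur as a factor, this is a dual verifier. For each $s$, only finitely many sets $\Gamma$ arise in this way.

For (1), take $j=\ell=k$, and consider all $s$ with $13s^3<2^k$. For (2), take $k=1$, so that $p_\theta$ has $\ell+4$ variables and degree $8j+30$, and consider all $s$ with $13s^2\leq N$. These ranges contain all sizes below the stated bounds.

In both cases, Theorem 5.2 shows that the parameters admitting such an object lie in finitely many semialgebraic sets of lower dimension. Their complement in $U'$ contains an open set, hence a rational $\theta$. For this $\theta$ the polynomial $p_\theta$ has rational coefficients. ■

The minimal cone itself behaves differently. By a result of Freund recorded in [15], for every closed convex cone and every feasible (P),

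$$F_{\min}=\{\,x\mid 0\leq_K x\leq_K\alpha b-Ay\ \text{ for some } y\text{ and }\alpha\geq0\,\}.$$

So for the cones of Theorem 1.1(1), two copies of $K$ and one linear inequality describe $F_{\min}$ as a function of the data. Its dual cone, its orthogonal complement and its complementary face all require exponential size.

Two questions remain open. First, does every hyperbolicity cone have an extended dual over $K$, $K^*$ and semidefinite cones whose size is polynomial in the number of coefficients of $p$? Second, when $p$ is given by an arithmetic circuit, are there infeasibility certificates that a real number machine can check in time polynomial in the size of the circuit and the degree? By Theorem 1.3, such a machine must do more with the circuit than evaluate it.
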